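# Minimax Rates for Moment Distributionally Robust Structured Prediction in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-based distributionally robust optimization trains a structured predictor against all label distributions whose feature means lie within distance $\varepsilon$ of the observed ones. For $m$ samples, losses bounded by $K$ and features bounded by $B$, the existing guarantee on the excess worst-case risk has order $K\kappa/\sqrt m$, where $\kappa=B/\varepsilon$. We determine the minimax value of this risk up to universal constants, for every norm, dimension and small failure probability $\rho$. It is governed by the fraction of a random half-sample that must be discarded to return its mean to a ball. For the Euclidean norm in high dimension, the rate is $K(\kappa^2/m+\sqrt{\kappa\ln(1/\rho)/m})$, however many outputs there are. An average of robust estimators fitted to subsamples attains the rate in every norm. A single estimator attains the Euclidean rate up to logarithms, but can fail in the maximum norm.

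## 1 Introduction

A structured predictor chooses among exponentially many outputs, such as the dependency trees of a sentence. Distributionally robust optimization (DRO) with moment constraints allows it to be trained directly on the evaluation loss. An adversary relabels the inputs while approximately preserving the feature means, and the predictor minimizes the resulting risk [Asif et al., 2015, Farnia and Tse, 2016]. Li et al. [2022] develop this approach for trees. Their main statistical result bounds the excess worst-case risk of the estimator by

$$\frac{4K\kappa}{\sqrt m}\left(1+\frac32\sqrt{\frac{\ln(4/\rho)}2}\right),\qquad \kappa:=\frac B\varepsilon, \tag{1}$$

with probability $1-\rho$.

The dependence on $\kappa$ matters because the radius must shrink with $m$ for the method to be consistent. The analysis behind Eq. (1) uses the radius only to confine the parameters to a ball. It ignores the curvature of the norm, and it ignores the small variance of a non-negative loss with bounded mean. In addition, the bound is stated for any norm, while its proof invokes a Euclidean result for scalar predictors.

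We replace Eq. (1) with matching upper and lower bounds. The norm enters through one geometric quantity, which we call its *trimming number*. In the Euclidean case, the number of samples sufficient for excess risk $K\delta$ drops in order

$$\text{from}\quad\frac{\kappa^2\ln(1/\rho)}{\delta^2}\quad\text{to}\quad\frac{\kappa^2}{\delta}+\frac{\kappa\ln(1/\rho)}{\delta^2},$$

and no learner does better in high dimension. For some other norms, no learner can satisfy Eq. (1).

**Contributions.** (1) We characterize the minimax excess worst-case risk in every norm, with no logarithmic gap and no dependence on the output space. (2) We evaluate it for all high-dimensional $\ell_p$ norms. (3) We prove the improved Euclidean rate, up to logarithms, for the unmodified estimator of Li et al. [2022], and show that this estimator can fail in $\ell_\infty$.

**Paper structure.** Section 2 gives the setting and reviews earlier work. Section 3 presents the estimator and the main theorem. Section 4 evaluates the rate. Section 5 treats the unmodified estimator, and Section 6 concludes.

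## 2 Background and Related Works

### 2.1 Moment Distributionally Robust Prediction

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$. A *problem* consists of an input space $\mathcal X$, finite output sets $\mathcal Y(x)$, a loss $0\le\ell\le K$ and a feature map with $\|\phi(x,y)\|\le B$. The learner knows the problem and receives $m$ i.i.d. examples $z_i=(x_i,y_i)$ from an unknown distribution $\mathbb P$. A predictor $h$ maps $x$ to a distribution on $\mathcal Y(x)$, and $\ell$ is extended by linearity. All maps and selections are taken to be measurable.

The worst-case risk and its excess are

$$W(h):=\sup\big\{\mathbb E_{\mathbb Q}\,\ell(h(X),Y):\ \mathbb Q_X=\mathbb P_X,\ \|\mathbb E_{\mathbb Q}\phi-\mathbb E_{\mathbb P}\phi\|\le\varepsilon\big\},\qquad \mathcal E(h):=W(h)-\inf_{h'}W(h').$$

The adversarial surrogate loss is $L(\theta,z):=f(\theta,z)+\varepsilon\|\theta\|_*$, where

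$$f(\theta,(x,y)):=\min_{p}\max_{y'\in\mathcal Y(x)}\ \ell(p,y')+\langle\phi(x,y')-\phi(x,y),\theta\rangle \tag{2}$$

and $p$ ranges over distributions on $\mathcal Y(x)$. Let $h_\theta(x)$ be any minimizing $p$, and let $F(\theta):=\mathbb E_{\mathbb P}L(\theta,Z)$.

**Proposition 1** (Farnia and Tse [2016], Li et al. [2022]). *We have $W(h_\theta)\le F(\theta)$ for all $\theta$, and $\inf_hW(h)=\min_\theta F(\theta)$.*

The DRO estimator $\hat\theta$ minimizes $\sum_iL(\theta,z_i)$. Theorem 2 of Li et al. [2022] bounds $\mathcal E(h_{\hat\theta})$ by Eq. (1). It follows Theorem 3 of Farnia and Tse [2016], which gives the same order for a scalar label encoding. We know of no sharper published bound for this criterion. The guarantees of Mazuelas et al. [2023] concern ambiguity sets that leave the input marginal free.

### 2.2 Convex Learning

Strongly convex objectives admit rates of order $1/m$ [Sridharan et al., 2008, Klochkov and Zhivotovskiy, 2021]. A norm penalty is linear along rays, so these results do not apply directly. Without strong convexity, empirical minimizers can overfit [Shalev-Shwartz et al., 2010, Feldman, 2016, Burla and Livni, 2026]. Carmon et al. [2023] control them by the Rademacher complexity of linear losses plus a dimension term. Our rates can be polynomially smaller than that Rademacher complexity. To obtain them we retain negative terms inside the supremum, an idea taken from the offset complexities of Liang et al. [2015].

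### 2.3 Bagging and Leave-One-Out Analysis

The ingredients of our estimator are known. Bagging is due to Breiman [1996], and Soloff et al. [2024] prove its stability in normed spaces. Hanneke and Shaeiri [2026] keep each example with probability $1/2$ to learn adversarially robust classifiers. Aden-Ali et al. [2023] turn leave-one-out bounds into high-probability bounds by averaging over prefixes of the sample, using a forward and a reverse martingale. Mathiasen et al. [2026] adapt this argument to agnostic classification, and Montasser [2026] combines it with bagging. We use the same argument in the last step of our upper bound.

## 3 Method

We define the complexity measure and the estimator, and then state the main theorem. Proofs appear in Appendix A. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such a constant.

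### 3.1 The Trimming Number

Call a list $v=(v_1,\dots,v_m)$ of vectors *balanced* if $\|\frac1m\sum_iv_i\|\le1$. Deleting a random half of the list and doubling the rest may destroy its balance. The trimming number is the weight that must then be removed:

$$\mathfrak T_m(\kappa):=\sup_{\substack{v\text{ balanced}\\ \|v_i\|\le\kappa}}\mathbb E\min\left\{\frac1m\sum_i\delta_i:\ 0\le\delta_i\le1+\sigma_i,\ \Big\|\frac1m\sum_i(1+\sigma_i-\delta_i)v_i\Big\|\le1\right\}.$$

It lies in $[0,1]$ and depends only on $m$, $\kappa$ and the norm.

### 3.2 Estimator

Fix any order-independent rule $\hat\theta(\cdot)$ that selects a DRO estimator for each sample, with $\hat\theta(\emptyset)=0$. With $k=\lceil m/2\rceil$, define

$$\bar\theta(z_1,\dots,z_t):=2^{-t}\sum_{A\subseteq[t]}\hat\theta(z_A),\qquad\theta_{\rm bag}:=\frac1k\sum_{t=m-k}^{m-1}\bar\theta(z_1,\dots,z_t). \tag{3}$$

The prediction is $h_{\theta_{\rm bag}}$. The average can be approximated by drawing $t$ and $A$ uniformly, and each draw costs one call to an existing DRO solver.

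### 3.3 Statistical Properties

**Theorem 2.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and let $m\ge2$, $\kappa=B/\varepsilon\ge20$ and $\rho\in(0,1/8]$. Put*

$$\mathcal R:=K\min\left\{1,\ \mathfrak T_m(\kappa)+\sqrt{\frac{\kappa\ln(1/\rho)}m}\right\}.$$

*(a) For every problem and every $\mathbb P$, we have $\mathcal E(h_{\theta_{\rm bag}})\le C\mathcal R$ with probability at least $1-\rho$. The same holds if Eq. (3) is replaced by the average of at least $\kappa md$ independent draws.*

*(b) There is a problem with finitely many inputs and outputs on which every learner, possibly randomized, has $\mathcal E\ge c\mathcal R$ with probability greater than $\rho$ under some $\mathbb P$.*

Since $B$ is only an upper bound, part (a) also covers $B/\varepsilon<20$, with $\kappa=20$. Part (b) applies to all predictors, including those not of the form $h_\theta$.

For the upper bound, we linearize each loss at the estimator that omits its example. The curvature of the norm and the non-negativity of the loss each contribute a negative term, and the resulting complexity is comparable to $\mathfrak T_m$ up to an additive $\sqrt{\kappa/m}$. For the lower bound, we encode a hard list of vectors as a prediction problem. A branching argument then shows that seeing a small constant fraction of the list is of little help.

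## 4 Evaluating the Rate

The trimming number is controlled by the average smoothness of the norm,

$$\Gamma_m(\kappa):=\sup_{\|u\|\le1,\ \|v_i\|\le\kappa}\mathbb E\Big\|u+\frac1m\sum_i\sigma_iv_i\Big\|-1.$$

By the triangle inequality, $\Gamma_m$ is at most the Rademacher complexity $\sup_v\mathbb E\|\frac1m\sum_i\sigma_iv_i\|$. In Euclidean space it is at most the square of that complexity.

**Proposition 3.** *For every norm, $\mathfrak T_m(\kappa)\lesssim\sqrt{\kappa/m}+\min\{\Gamma_m(2\kappa),\sqrt{\kappa d/m}\}$.*

**Corollary 4.** *For the $\ell_p$ norm, $\mathcal R$ has order $K\min\{1,\tau+\sqrt{\kappa\ln(1/\rho)/m}\}$, with $\tau$ given below. The upper bounds hold for every $d$. The constants depend on $p$ only in the second row.*

| Norm | $\tau$ | Lower bound holds for |
|---|---|---|
| $1\le p\le2$ | $\kappa^p/m^{p-1}$ | $d>m$ |
| $2<p<\infty$ | $\kappa^2/m$ | $d\ge m$ |
| $p=\infty$ | $\kappa\sqrt{\ln(2d)/m}$ | $d\ge m^2$ |

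Consider $p=2$ with the schedule $\varepsilon=m^{-a}$, $0<a<1/2$, suggested by Li et al. [2022]. The exponent of decay improves from $1/2-a$ to $\min\{1-2a,(1-a)/2\}$, so it doubles when $a\ge1/3$. For $p<2$ and $p=\infty$, the lower bounds show that Eq. (1) cannot hold in all dimensions, whichever learner is used.

## 5 Extensions

### 5.1 A Single Estimator in the Euclidean Norm

The algorithms of Li et al. [2022] use Euclidean regularization. For this norm, omitting the average costs at most logarithmic factors in the dimension-free rate.

**Proposition 5.** *Let $\|\cdot\|=\|\cdot\|_2$, and let $m,\kappa,\rho$ be as in Theorem 2. With probability at least $1-\rho$, every DRO estimator satisfies*

$$\mathcal E(h_{\hat\theta})\lesssim K\left(\frac{\kappa^2\ln m\,\ln(m/\rho)}m+\sqrt{\frac{\kappa\ln(m/\rho)}m}\right).$$

### 5.2 A Single Estimator in the Maximum Norm

The next example adapts a construction of Feldman [2016], so that overfitting appears in the worst-case risk itself.

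**Proposition 6.** *For each $m$, there are a problem in $\ell_\infty^d$ with $d=32(m+1)$ and $\kappa=20$, and a distribution, such that with probability at least $0.8$ some DRO estimator has $\mathcal E(h_{\hat\theta})\ge K/14$.*

On this problem, $\theta_{\rm bag}$ has excess risk $O(K\sqrt{\ln(m/\rho)/m})$ for every selection rule.

## 6 Discussion and Conclusion

The trimming number determines the minimax excess worst-case risk of moment DRO in every norm. The upper bounds apply in particular to trees under the Hamming loss.

Some limitations remain. The lower bound ranges over all bounded losses, which is the class covered by Eq. (1), and a particular loss may be easier. The constants are not optimized, so the gain is in the order of the bound. We also do not know whether the logarithms in Proposition 5 are necessary.

## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.

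K. Asif, W. Xing, S. Behpour, and B. D. Ziebart. Adversarial cost-sensitive classification. In *UAI*, 2015.

K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

L. Breiman. Bagging predictors. *Machine Learning*, 24, 1996.

T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

F. Farnia and D. Tse. A minimax approach to supervised learning. In *NeurIPS*, 2016.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*, 2016.

S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

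Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In *NeurIPS*, 2021.

Y. Li, D. Saeed, X. Zhang, B. D. Ziebart, and K. Gimpel. Moment distributionally robust tree structured prediction. In *NeurIPS*, 2022.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

S. Mazuelas, M. Romero, and P. Grünwald. Minimax risk classifiers with 0-1 loss. *JMLR*, 24, 2023.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11, 2010.

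J. A. Soloff, R. F. Barber, and R. Willett. Stability via resampling: Statistical problems beyond the real line. arXiv:2405.09511, 2024.

K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. In *NeurIPS*, 2008.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Technical Proofs

Replacing $(\ell,\phi,\theta)$ by $(\ell/K,\phi/\varepsilon,\varepsilon\theta/K)$, we assume $K=\varepsilon=1$ and $B=\kappa$. Write $s^\pm=\max\{\pm s,0\}$. We use three standard inequalities repeatedly.

- *Khintchine:* $\mathbb E|\sum_{j\le k}\sigma_j|\ge\sqrt{k/2}$.
- *Efron–Stein* [Boucheron et al., 2013]: $\operatorname{Var}\Psi(\sigma)\le\frac12\sum_i\mathbb E\big[((\Psi(\sigma)-\Psi(\sigma^{(i)}))^+)^2\big]$, where $\sigma^{(i)}$ has sign $i$ flipped.
- *Contraction* [Meir and Zhang, 2003]: for a $b$-Lipschitz function $\chi$ and bounded functions $t_i,R$,
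$$\mathbb E\sup_\theta\Big[\sum_i\sigma_i\chi(t_i(\theta))+R(\theta)\Big]\le\mathbb E\sup_\theta\Big[b\sum_i\sigma_it_i(\theta)+R(\theta)\Big].$$

### A.1 Duality

*Proof of Proposition 1.* Fix $h$. The pairs $(a,w)=(\mathbb E_{\mathbb Q}\ell(h(X),Y),\mathbb E_{\mathbb Q}\phi-\mathbb E_{\mathbb P}\phi)$ with $\mathbb Q_X=\mathbb P_X$ form a bounded convex set. Taking its closure does not change $\sup\{a:\|w\|\le1\}$, because mixing with $\mathbb P$ shrinks $w$. The minimax theorem applied to $a+\langle w,\theta\rangle+\|\theta\|_*$ gives

$$W(h)=\inf_\theta\ \mathbb E\max_{y'}\big[\ell(h(X),y')+\langle\phi(X,y')-\phi(X,Y),\theta\rangle\big]+\|\theta\|_*. \tag{4}$$

The expression under the infimum is at least $F(\theta)$, with equality when $h=h_\theta$. □

Exchanging the minimum and the maximum in Eq. (2), with mixed strategies for $y'$, shows that $f(\cdot,z)$ is a maximum of affine functions with intercepts in $[0,1]$ and slopes of norm at most $2\kappa$. Taking $y'=y$ gives $f\ge0$. Comparison with $\theta=0$ therefore places all empirical and population minimizers in the dual unit ball. On that ball, $L$ is $3\kappa$-Lipschitz and takes values in $[0,3\kappa]$.

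For a list $v$ of length $n$ and weights $p\in\mathbb R_{\ge0}^n$, put

$$a_i(\theta):=1+\langle v_i,\theta\rangle,\qquad\mu(p):=\frac1n\sum_ip_iv_i,\qquad G_p(\theta):=\|\theta\|_*+\frac1n\sum_ip_ia_i^+(\theta).$$

By the minimax theorem,

$$\operatorname{val}_v(p):=\max\Big\{\frac1n\sum_iq_i:\ 0\le q\le p,\ \|\mu(q)\|\le1\Big\}=\min_\theta G_p(\theta).$$

This function is concave in $p$. The trimming number is the supremum of $1-\mathbb E\operatorname{val}_v(\mathbf 1+\sigma)$ over balanced lists. For any list with $\|v_i\|\le\kappa$, balanced or not,

$$\operatorname{val}_v(\mathbf 1)-\mathbb E\operatorname{val}_v(\mathbf 1+\sigma)\le\mathfrak T_n(\kappa). \tag{5}$$

Indeed, let $q^*$ attain $\operatorname{val}_v(\mathbf 1)$ and let $\delta$ optimally trim the balanced list $(q_i^*v_i)$. The weights $q_i^*(1+\sigma_i-\delta_i)$ are feasible for $\operatorname{val}_v(\mathbf 1+\sigma)$, and $q_i^*\le1$.

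### A.2 An Offset Complexity

For $\|u\|\le1$ and a list $v$ of length $n$, define

$$\xi:=\frac1n\sum_i\sigma_iv_i,\qquad M(\theta):=\frac1n\sum_i|\langle v_i,\theta\rangle|,\qquad T_v:=\{\theta:\|\theta\|_*\le1,\ M(\theta)\le1\},$$

$$D_u(\theta):=\|\theta\|_*-\langle u,\theta\rangle,\qquad\Omega(\theta):=D_u(\theta)+\frac1n\sum_ia_i^-(\theta).$$

Both $D_u$ and $\Omega$ are convex, non-negative and zero at the origin. Let

$$\mathfrak C_n(\kappa;\eta):=\sup_{\|u\|\le1,\ \|v_i\|\le\kappa}\mathbb E\max_{\theta\in T_v}\big[\eta\langle\xi,\theta\rangle-\Omega(\theta)\big].$$

We write $\mathfrak C_n(\kappa):=\mathfrak C_n(\kappa;1)$ and $\alpha_n(\kappa):=\mathfrak C_n(\kappa)+\sqrt{\kappa/n}$.

**Lemma 7.** *Let $b\ge1$ and $\eta>0$. Then $\mathfrak C_n(\kappa;b\eta)\le3b^2\mathfrak C_n(\kappa;\eta)$. If $\kappa'\le b\kappa$ and $n/b\le n'\le bn$, then $\mathfrak C_{n'}(\kappa')\le72b^4\mathfrak C_n(\kappa)$, and likewise for $\alpha$.*

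*Proof.* Fix $u,v$ and let $\Phi(w):=\max_{T_v}[\langle w,\theta\rangle-\Omega(\theta)]$. We first show that for every $w$,

$$\mathbb E\Phi(w+\eta\xi)\le\Phi(w)+\mathfrak C_n(\kappa;\eta). \tag{6}$$

Write $\|\theta\|_*=\max_{\|u'\|\le1}\langle u',\theta\rangle$ and $a_i^-=\max_{s_i\in[0,1]}(-s_ia_i)$. The minimax theorem gives $u'$ and $s$ such that, on $T_v$,

$$\langle w,\theta\rangle-\Omega(\theta)\le\Phi(w)-D_{u'}(\theta)-\frac1n\sum_i(a_i^-+s_ia_i).$$

Add $\eta\langle\xi,\theta\rangle$, maximize over $T_v$ and take expectations. The right side is then convex in $s$, so it suffices to bound it for $s\in\{0,1\}^n$. If $s_i=1$, the summand is $a_i^+\ge(1-\langle v_i,\theta\rangle)^-$. Replacing these $v_i$ by $-v_i$ changes neither $T_v$ nor the law of $\xi$. This proves Eq. (6).

Apply Eq. (6) to $k=\lceil2b^2\rceil\le3b^2$ independent copies of $\xi$, starting from $\Phi(0)=0$. In their sum, the coefficients of the vectors $v_i/n$ are independent and symmetric, with mean absolute value at least $b$. The function $t\mapsto\mathbb E\Phi(t\xi)$ is even and convex, hence non-decreasing for $t\ge0$. Jensen's inequality over the absolute values now gives $\mathbb E\Phi(b\eta\xi)\le k\,\mathfrak C_n(\kappa;\eta)$.

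The second claim follows from three comparisons.

1. Multiplying $v$ by $b$ shrinks $T_v$ and increases $\Omega$. Hence $\mathfrak C_n(b\kappa)\le\mathfrak C_n(\kappa;b)\le3b^2\mathfrak C_n(\kappa)$.
2. Padding $v$ with zeros to length $N$ enlarges $T_v$ and decreases $\Omega$. Hence $\mathfrak C_n(\kappa)\le\mathfrak C_N(\kappa;N/n)\le3(N/n)^2\mathfrak C_N(\kappa)$.
3. For a list of length $kn$, the objective is the average of $k$ block objectives $Z_j$. If $\theta\in T_v$, then $\theta/k$ is feasible for each block, and $Z_j(\theta)\le kZ_j(\theta/k)$ by concavity. Hence $\mathfrak C_{kn}(\kappa)\le k\,\mathfrak C_n(\kappa)$.

For $n'\le n$, use comparisons 1 and 2. For $n'>n$, pad to length $n\lceil n'/n\rceil\le2n'$ and use all three. □

The next lemma replaces the pointwise constraint on $M$ by a constraint in expectation. Define

$$\Lambda_\eta(\sigma,\theta):=-\frac1n\sum_i\big[\eta\sigma_ia_i(\theta)+(1+\sigma_i)a_i^-(\theta)\big]-D_u(\theta).$$

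**Lemma 8.** *Let $\|u\|\le1$, $\|v_i\|\le\kappa$, $\eta\in\{1,2\}$ and $\alpha:=\alpha_n(\kappa)\le1/432$. Suppose that $\|\theta_\sigma\|_*\le1$ for all $\sigma$ and $\mathbb E\frac1n\sum_i(1+\sigma_i)a_i^+(\theta_\sigma)\le2$. Then $\mathbb E\Lambda_\eta(\sigma,\theta_\sigma)\lesssim\alpha$.*

*Proof.* For $\lambda\in(0,1/2]$, add $\lambda[2-\frac1n\sum_i(1+\sigma_i)a_i^+]$, which has non-negative mean. The coefficient of $-\sigma_i/n$ becomes $\eta a_i+a_i^-+\lambda a_i^+$, a 3-Lipschitz function of $\langle v_i,\theta\rangle$. By contraction,

$$\mathbb E\Lambda_\eta\le2\lambda+\mathbb E\max_{\|\theta\|_*\le1}\Big[3\langle\xi,\theta\rangle-\Omega(\theta)-\frac\lambda n\sum_ia_i^+(\theta)\Big].$$

We have $\frac12\Omega+\frac\lambda n\sum_ia_i^+\ge\lambda(M-1)$. Thus $\mathbb E\Lambda_\eta\le3\lambda+\psi(\lambda)$, where

$$\psi(\lambda):=\mathbb E\Psi_\lambda,\qquad\Psi_\lambda:=\max_{\|\theta\|_*\le1}[Z(\theta)-\lambda M(\theta)],\qquad Z(\theta):=3\langle\xi,\theta\rangle-\tfrac12\Omega(\theta).$$

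By Lemma 7, the non-negative variable $\max_{T_v}Z$ has mean at most $54\alpha$. It is therefore at most $\lambda_0:=108\alpha$ with probability at least $1/2$. On this event, any $\theta$ in the unit ball with $M(\theta)>1$ satisfies $Z(\theta)\le M(\theta)Z(\theta/M(\theta))\le\lambda_0M(\theta)$, by concavity. So $\Pr(\Psi_\lambda\le\lambda_0)\ge1/2$ for all $\lambda\ge\lambda_0$.

Let $\vartheta$ attain $\Psi_\lambda$. The function $\psi$ is convex and non-increasing, and $-\mathbb EM(\vartheta)$ is a subgradient at $\lambda$. Put $y(\lambda):=\psi(\lambda)-\lambda_0$. For almost every $\lambda\ge\lambda_0$ with $y(\lambda)>0$, the Cantelli and Efron–Stein inequalities give

$$y(\lambda)^2\le\operatorname{Var}\Psi_\lambda\le\frac{18}{n^2}\,\mathbb E\sum_i\langle v_i,\vartheta\rangle^2\le\frac{18\kappa}n\,\mathbb EM(\vartheta)=-\frac{18\kappa}n\,y'(\lambda).$$

If $y(2\lambda_0)>0$, integrating $(1/y)'\ge n/(18\kappa)$ over $[\lambda_0,2\lambda_0]$ gives $y(2\lambda_0)\le18\kappa/(n\lambda_0)\le\alpha$. Take $\lambda=2\lambda_0\le1/2$. □

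**Lemma 9.** *(i) $\mathfrak T_n(\kappa)\lesssim\alpha_n(\kappa)$.*

*(ii) If $n\ge2$ and $\kappa\ge4$, there are a balanced list with $\|v_i\|\le\kappa$ and points $\theta_\sigma\in T_v$ such that $\mathbb E[1-G_{\mathbf 1+\sigma}(\theta_\sigma)]\ge c_1\mathfrak C_n(\kappa)$, with $c_1>0$ universal. In particular, $\mathfrak C_n(\kappa)\lesssim\mathfrak T_n(\kappa)$.*

*Proof.* For a balanced list and $u=-\mu(\mathbf 1)$, the identity $a_i^+=a_i+a_i^-$ gives

$$1-G_{\mathbf 1+\sigma}(\theta)=\Lambda_1(\sigma,\theta). \tag{7}$$

(i) Since $\mathfrak T_n\le1$, we may assume $\alpha_n(\kappa)\le1/432$. Let $2\theta_\sigma$ minimize $G_{\mathbf 1+\sigma}$. The value $G_{\mathbf 1+\sigma}(0)$ is at most $2$ and has mean $1$. Hence $\|\theta_\sigma\|_*\le1$ and, by convexity,

$$\mathbb EG_{\mathbf 1+\sigma}(\theta_\sigma)\le\tfrac12\big(1+\mathbb E\operatorname{val}_v(\mathbf 1+\sigma)\big)\le1.$$

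Lemma 8 applies, and Eq. (7) gives $1-\mathbb E\operatorname{val}_v(\mathbf 1+\sigma)\le2\,\mathbb E\Lambda_1(\sigma,\theta_\sigma)\lesssim\alpha_n(\kappa)$.

(ii) Let $k=\lfloor n/2\rfloor$ and $\eta=k/n\in[1/3,1/2]$. Choose $u$ and $w=(w_1,\dots,w_k)$ attaining at least half of $\mathfrak C_k(\kappa/2;\eta)$. Let $\vartheta_\sigma$ maximize $-\eta\langle\xi_w,\theta\rangle-\Omega_w(\theta)$ over $T_w$, where subscripts indicate the list. Form $v$ by appending $n-k$ copies of

$$v_0:=-\frac1{1-\eta}\Big(u+\frac1n\sum_{i\le k}w_i\Big).$$

Then $\mu(\mathbf 1)=-u$ and $\|v_0\|\le\kappa/2+2\le\kappa$.

The point $\theta_\sigma:=\vartheta_\sigma/3$ satisfies $|\langle v_0,\theta_\sigma\rangle|\le1$, so it lies in $T_v$. It depends only on the first $k$ signs, so the terms with $i>k$ in Eq. (7) have mean zero. Using $2\eta\le1$ and then convexity of $\Omega_w$,

$$\mathbb E\Lambda_1(\sigma,\theta_\sigma)\ge\mathbb E\big[-\eta\langle\xi_w,\theta_\sigma\rangle-\Omega_w(\theta_\sigma)\big]\ge\tfrac16\,\mathfrak C_k(\kappa/2;\eta).$$

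Lemma 7 completes the proof. □

### A.3 The Upper Bound

**Lemma 10.** *Suppose $\alpha_n(3\kappa)\le1/432$. For any $z_1,\dots,z_n$, let $\theta^{-i}$ be $\bar\theta$ computed without $z_i$. Then*

$$\Delta:=\frac1n\sum_iL(\theta^{-i},z_i)-\min_\theta\frac1n\sum_iL(\theta,z_i)\lesssim\alpha_n(\kappa).$$

*Proof.* Let $A=\{i:\sigma_i=1\}$ and $\theta_A=\hat\theta(z_A)$, so that $\theta^{-i}=\mathbb E(1-\sigma_i)\theta_A$. Choose an affine minorant $\tau_i(\theta)=\beta_i+\langle g_i,\theta\rangle$ of $f(\cdot,z_i)$ that is exact at $\theta^{-i}$, with $\beta_i\in[0,1]$ and $\|g_i\|\le2\kappa$. Choose $\|u_i\|\le1$ with $\langle u_i,\theta^{-i}\rangle=\|\theta^{-i}\|_*$. These choices do not depend on $\sigma$. Therefore

$$L(\theta^{-i},z_i)=\mathbb E(1-\sigma_i)\big[\tau_i(\theta_A)+\langle u_i,\theta_A\rangle\big].$$

Optimality of $\theta_A$ and the inequality $f(\cdot,z_i)\ge\tau_i^+$ give

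$$1\ge\min_\theta\frac1n\sum_iL(\theta,z_i)\ge\mathbb E\frac1n\sum_i(1+\sigma_i)\big[\tau_i^+(\theta_A)+\|\theta_A\|_*\big]. \tag{8}$$

Put $u=\frac1n\sum_iu_i$ and $v_i=g_i+u_i/2$, so that $\|v_i\|\le3\kappa$. Subtracting, and using $\mathbb E|\frac1n\sum_i\sigma_i|\le n^{-1/2}$, we obtain

$$\Delta\le n^{-1/2}+\mathbb E\Big[-2\langle\xi,\theta_A\rangle-\frac1n\sum_i(1+\sigma_i)\tau_i^-(\theta_A)-D_u(\theta_A)\Big].$$

With $\theta_\sigma=\theta_A/2$, we have $\tau_i(\theta_A)\le2a_i(\theta_\sigma)\le\tau_i(\theta_A)+3$. The first inequality gives $\Delta\le n^{-1/2}+2\,\mathbb E\Lambda_2(\sigma,\theta_\sigma)$. The second, together with Eq. (8), verifies the hypothesis of Lemma 8. Apply Lemmas 8 and 7. □

*Proof of Theorem 2(a).* Let $x=\ln(4/\rho)$, $\lambda=\sqrt{\kappa x/m}$ and $\alpha=\alpha_m(\kappa)$. By Lemma 9(ii), it suffices to show $\mathcal E\lesssim\alpha+\lambda$. Since $\mathcal E\le1$, we may assume that $\lambda\le1$. By Lemma 7, we may also assume that Lemma 10 applies for all $n\in[m/2,m]$.

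Let $X_j\in[0,b]$ be adapted variables with conditional means $\mu_j$. Each of the inequalities

$$\sum X_j\le(1+\lambda)\sum\mu_j+\frac{2bx}\lambda,\qquad\sum\mu_j\le(1+\lambda)\sum X_j+\frac{2bx}\lambda \tag{9}$$

fails with probability at most $e^{-x}$. This follows from Markov's inequality and the conditional bound $\mathbb Ee^{\pm\lambda X_j/b}\le\exp((e^{\pm\lambda}-1)\mu_j/b)$, using $e^\lambda-1\le\lambda+\lambda^2$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$.

For $m-k<n\le m$, let $X_n=L(\bar\theta(Z_1,\dots,Z_{n-1}),Z_n)$. Let $\theta^*$ minimize $F$. We apply Eq. (9) three times, with $b=3\kappa$.

1. Given $Z_1,\dots,Z_{n-1}$, the mean of $X_n$ is $F(\bar\theta(Z_1,\dots,Z_{n-1}))$. By convexity, these means sum to at least $kF(\theta_{\rm bag})$. Use the second inequality.
2. Let $\mathcal H_n$ be generated by the multiset $\{Z_1,\dots,Z_n\}$ and by $Z_{n+1},\dots,Z_m$. These fields grow as $n$ decreases, and $X_n$ is $\mathcal H_{n-1}$-measurable. By exchangeability and Lemma 10, $\mathbb E[X_n\mid\mathcal H_n]\le\frac1n\sum_{i\le n}L(\theta^*,Z_i)+C\alpha$. Use the first inequality.
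3. The sum over $n$ of the last averages is $\sum_iw_iL(\theta^*,Z_i)$, with deterministic weights $w_i\in[0,1]$ of total $k$. Use the first inequality again.

Combining the three bounds, with probability at least $1-3e^{-x}$,

$$F(\theta_{\rm bag})\le(1+\lambda)^3\big(F(\theta^*)+C\alpha\big)+\frac{C\kappa x}{\lambda m}\le F(\theta^*)+C'(\alpha+\lambda),$$

because $F(\theta^*)\le1$. Proposition 1 gives the claim.

Finally, consider an average of $N\ge\kappa md$ draws. By John's theorem, some Euclidean norm satisfies $\|\theta\|_*\le|\theta|\le\sqrt d\,\|\theta\|_*$. The expected dual distance of the average from $\theta_{\rm bag}$ is thus at most $\sqrt{d/N}$. By the bounded differences inequality, the distance exceeds $\sqrt{d/N}+\sqrt{2x/N}$ with probability at most $e^{-x}$. Since $F$ is $3\kappa$-Lipschitz, the additional error is $O(\lambda)$. □

### A.4 The Lower Bound

We first show that doubling the weights on a sufficiently sparse random set has little effect.

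**Lemma 11.** *Let $v$ be balanced with $\|v_i\|\le\kappa$. For an integer $J\ge1$, let $\pi=2^{-J(J+3)/2}$. Let the weights $\hat p_i$ be independent, equal to $2$ with probability $\pi$ and to $\nu_0:=(1-2\pi)/(1-\pi)$ otherwise. Then $1-\mathbb E\operatorname{val}_v(\hat p)\lesssim\alpha_n(\kappa)/J$.*

*Proof.* Define integer weights by $j^0=\mathbf 1$ and $j_i^{s+1}\sim\operatorname{Bin}(j_i^s+1,1/2)$, independently over $i$. For $s\ge1$, $j_i^s$ is distributed as a sum of independent Bernoulli variables with means $2^{-1},2^{-2},\dots,2^{-s},2^{-s}$. Hence

$$\mathbb Ej_i^s=1,\qquad\mathbb Ee^{j_i^s}\le e^{e-1},\qquad\Pr(j_i^J=J+1)=\pi.$$

Condition on $j^s$. Let $N=\sum_i(j_i^s+1)\ge n$ and $\omega=N/(2n)$. Let $v'$ contain $j_i^s+1$ copies of $\omega v_i$ for each $i$. Then $\operatorname{val}_v(p)=\omega\operatorname{val}_{v'}(p')$ whenever $p_i$ is half the total weight that $p'$ gives to these copies. The weights $p'=\mathbf 1$ correspond to $(j^s+\mathbf 1)/2$, and $p'=\mathbf 1+\sigma$ to $j^{s+1}$. Concavity and Eq. (5) give

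$$\mathbb E[\operatorname{val}_v(j^{s+1})\mid j^s]\ge\tfrac12\operatorname{val}_v(j^s)+\tfrac12-\omega\,\mathfrak T_N(\omega\kappa).$$

By Lemmas 9(i) and 7, $\omega\mathfrak T_N(\omega\kappa)\lesssim(N/n)^5\alpha_n(\kappa)$. Moreover, $\mathbb E(N/n)^5\le\mathbb E(j_1^s+1)^5\le C$. Thus $V_s:=1-\mathbb E\operatorname{val}_v(j^s)$ satisfies $V_0=0$ and $V_{s+1}\le V_s/2+C\alpha_n(\kappa)$. It follows that $V_J\lesssim\alpha_n(\kappa)$, uniformly in $J$.

Realize $\hat p$ by putting weight $2$ on $I=\{i:j_i^J=J+1\}$. Then $\hat p=(1-\frac1J)\mathbf 1+\frac1J\mathbb E[j^J\mid I]$. This is immediate on $I$, and it holds off $I$ because both sides have mean one. By concavity, $1-\mathbb E\operatorname{val}_v(\hat p)\le V_J/J$. □

*Proof of Theorem 2(b).* We construct one problem for each term of $\mathcal R$ and use the harder of the two.

**The confidence term.** Let $e$ be a unit vector and $\gamma=\min\{1/2,\sqrt{\kappa\ln(1/\rho)/(64m)}\}$. The distributions $\mathbb P_\pm$ use three inputs.

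- The first has mass $1/2$, outputs $\{0,1\}$ and the 0-1 loss. Output $0$ is observed, and output $1$ has feature $8e$.
- The second has mass $(1\pm\gamma)/\kappa$ and two further outputs with zero loss. The one that is not observed has feature $-\kappa e$.
- The third has the remaining mass and a single output with zero loss.

All other features vanish. At the first input, the adversary can relabel any fraction $q\le(2\pm\gamma)/4$. Predicting $1$ there with probability $a$ has risk $\frac12(a+q(1-2a))$. Under $\mathbb P_+$, comparison with $a=1/2$ gives $\mathcal E\ge\gamma(1-2a)/8$. Under $\mathbb P_-$, comparison with $a=0$ gives $\mathcal E\ge\gamma a/4$.

So $\mathcal E\ge\gamma/16$ whenever the test that selects $\mathbb P_+$ for $a>1/4$ errs. We have $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\chi^2(\mathbb P_+\|\mathbb P_-)\le16\gamma^2/\kappa$. By the Bretagnolle–Huber inequality [Tsybakov, 2009], one of the two error probabilities is at least $\frac14e^{-16m\gamma^2/\kappa}\ge\frac14\rho^{1/4}>\rho$.

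**Encoding a list.** Let $\kappa'=\kappa/5\ge4$. Let $J$ be a universal integer, fixed below, with $\pi$ as in Lemma 11, and let $n=\lceil40m/\pi\rceil$. Take $v$ and $\Theta=\{\theta_\sigma\}\subseteq T_v$ from Lemma 9(ii) for $(n,\kappa')$, and write $\mathfrak C=\mathfrak C_n(\kappa')$. For $\zeta>0$, let $\mathcal N$ be a finite $\zeta$-net of the unit ball of $\|\cdot\|$, and put

$$\mathcal S=\{\mu(q)+w:\ q\in\{0,2\}^n,\ w\in\mathcal N\}.$$

The inputs are $0,1,\dots,n,\bot$. Their output sets are

$$\mathcal Y(0)=\{\star\}\cup(\Theta\times\mathcal S),\qquad\mathcal Y(i)=\{\star,\circ\},\qquad\mathcal Y(\bot)=\{\star\}.$$

Let $\theta(\hat y)$ be the first component of $\hat y$ if $\hat y$ is a pair, and $0$ otherwise. The features and losses are as follows.

| True output | Feature | Loss of predicting $\hat y$ |
|---|---|---|
| $\star$ | $0$ | $0$ |
| $\circ$ at input $i$ | $4v_i$ | $1/3$ |
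| $(\theta',s)$ at input $0$ | $-2s$ | $(3+\langle s,\theta(\hat y)\rangle)/6$ |

The features have norm at most $5\kappa'=\kappa$. The losses lie in $[0,1]$, because $|\langle s,\theta\rangle|\le3$ on $T_v$.

For $A\subseteq[n]$, let $p=2\cdot\mathbf 1_A$. The distribution $\mathbb P_A$ gives mass $1/2$ to input $0$, mass $p_i/(4n)$ to input $i$, and the rest to $\bot$. The observed output is always $\star$.

For a predictor $h$, let $\theta_h\in T_v$ be the mean of $\theta(\hat y)$ under $h(0)$. Put $q_i=p_i\mathbb 1(a_i(\theta_h)>0)$ and choose $w\in\mathcal N$ with $\langle w,\theta_h\rangle\ge\|\theta_h\|_*-\zeta$. Let the adversary play $\circ$ wherever $q_i>0$, and play $s=\mu(q)+w$ at input $0$. The feature mean moves by $-w$, which is feasible. Hence

$$12W(h)\ge3+G_p(\theta_h)-\zeta.$$

Conversely, a predictor that always announces $\theta\in\Theta$ has $12W\le3+G_p(\theta)$, by Eq. (4) with multiplier $\theta/12$. Therefore

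$$12\,\mathcal E(h)\ge G_p(\theta_h)-\min_\Theta G_p-\zeta. \tag{10}$$

**The best predictor.** Draw $A$ uniformly, so that $p=\mathbf 1+\sigma$. On $T_v$ we have

$$\frac1n\sum_ia_i^+\le2,\qquad\frac1{n^2}\sum_i(a_i^+)^2\le\frac{4\kappa'}n. \tag{11}$$

The variable $U:=1-\min_\Theta G_p$ has mean at least $c_1\mathfrak C$. By Efron–Stein and Eq. (11), its variance is at most $8\kappa'/n$.

**The learner.** Place each element of $A$ in a set $I$ independently with probability $2\pi$. Generate the sample in two stages. First draw $m$ symbols from $0$, $\bot$ and $|A|$ placeholders, with the probabilities prescribed by $\mathbb P_A$. Then name the placeholders that occurred by a uniform injection into $I$ if $|I|\ge m$, and into $A$ otherwise. Given $A$ and $|I|$, the set $I$ is uniform in $A$. So, given $A$, the sample is i.i.d. from $\mathbb P_A$.

Let $\vartheta$ be the learner's $\theta_h$ if $|I|\ge m$, and $0$ otherwise. It is a function of $I$, $|A|$ and independent randomness. Given these, $A\setminus I$ is a uniform subset of $I^c$ of known size. The conditional mean of $p_i$ is thus $2$ on $I$ and a common value $\nu$ off $I$, and the conditional covariances are non-positive. By Eq. (11), the conditional variance of $G_p(\vartheta)$ is at most $4\kappa'/n$.

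Given $I$ alone, $\nu$ is an average of $n-|I|$ independent $\{0,2\}$-valued variables with mean $\nu_0$. (Set $\nu=\nu_0$ if $I=[n]$.) Since $\pi\le1/4$, this gives $\mathbb E|\nu-\nu_0|\lesssim n^{-1/2}$. Let $\hat p$ equal $2$ on $I$ and $\nu_0$ elsewhere. Eq. (11) now yields

$$\mathbb E|G_p(\vartheta)-G_{\hat p}(\vartheta)|\lesssim\sqrt{\kappa'/n}.$$

We have $G_{\hat p}(\vartheta)\ge\operatorname{val}_v(\hat p)$. Also $\mathbb E(\operatorname{val}_v(\hat p)-1)^+\le\mathbb E|\frac1n\sum_i\hat p_i-1|\le n^{-1/2}$. With Lemma 11, these give

$$\mathbb E\big(1-G_p(\vartheta)\big)^+\le C_1\big(\mathfrak C/J+\sqrt{\kappa'/n}\big),$$

where $C_1$ does not depend on $J$.

**Conclusion.** Fix $J=\lceil80C_1/c_1\rceil$. Then $m\le n\lesssim m$, so Lemmas 9(i) and 7 give $\mathfrak T_m(\kappa)\lesssim\mathfrak C+\sqrt{\kappa'/n}$. Let $C_2$ be a sufficiently large universal constant. If $\mathfrak C\le C_2\sqrt{\kappa'/n}$, the first construction already proves the theorem.

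Otherwise, by the Chebyshev and Markov inequalities, each of the events

$$U<c_1\mathfrak C/2,\qquad1-G_p(\vartheta)>c_1\mathfrak C/4,\qquad|I|<m$$

has probability at most $0.1$. Take $\zeta=c_1\mathfrak C/8$. By Eq. (10), $\mathcal E\ge c_1\mathfrak C/96\gtrsim\mathfrak T_m(\kappa)$ with probability at least $0.7$. The same then holds for some fixed $A$. □

### A.5 Specific Norms

*Proof of Proposition 3.* By Lemma 9(i), it suffices to bound $\mathfrak C_m(\kappa)$. For $\theta\in T_v$, the vector $(\langle v_i,\theta\rangle)_i$ has Euclidean length at most $\sqrt{\kappa m}$ and lies in a fixed subspace of dimension at most $d$. Projecting $\sigma$ onto that subspace gives $\mathfrak C_m(\kappa)\le\sqrt{\kappa d/m}$.

For the other bound, let $\theta_\sigma\in T_v$ be the maximizers. Put $s=\mathbb E\|\theta_\sigma\|_*$ and $r=\|\mathbb E\theta_\sigma\|_*$. The expected maximum is at most $V:=\mathbb E\langle\xi,\theta_\sigma\rangle-s+r$.

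If $r\le s/2$, then $V\le\frac12\mathbb E(\|2\xi\|-1)^+\le\Gamma_m(2\kappa)$. The last step uses symmetry, which gives $\mathbb E\|u'+2\xi\|\ge\mathbb E\max\{1,\|2\xi\|\}$ for any unit vector $u'$.

If $r>s/2$, put $e=\mathbb E\theta_\sigma/r$ and choose a unit vector $u'$ with $\langle u',e\rangle=1$. Write $v_i=w_i+\beta_iu'$ with $\beta_i=\langle v_i,e\rangle$. Then $\|w_i\|\le2\kappa$ and $\langle w_i,e\rangle=0$, so $\|u'+\xi_w\|\ge1$. Since $\mathbb E\theta_\sigma\in T_v$, we also have $\frac1m\sum_i\beta_i^2\le\kappa/r$. By Cauchy–Schwarz,

$$V=\mathbb E\big[\langle u'+\xi_w,\theta_\sigma\rangle-\|\theta_\sigma\|_*\big]+\mathbb E\Big[\langle u',\theta_\sigma\rangle\frac1m\sum_i\sigma_i\beta_i\Big]\le\Gamma_m(2\kappa)+\sqrt{\frac{s\kappa}{rm}}.$$

The last term is at most $\sqrt{2\kappa/m}$. □

*Proof of Corollary 4.* We use the smoothness inequality

$$\tfrac12\big(\|a+b\|_p^s+\|a-b\|_p^s\big)\le\|a\|_p^s+S\|b\|_p^s.$$

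It holds with $(s,S)=(p,1)$ for $p\le2$, and with $(s,S)=(2,p-1)$ for $2\le p<\infty$ [Ball et al., 1994]. Iterating gives $\Gamma_m(\kappa)\le S\kappa^sm^{1-s}$. For $p=\infty$, the sub-Gaussian maximal inequality gives $\Gamma_m(\kappa)\le\kappa\sqrt{2\ln(2d)/m}$. Proposition 3 now yields the upper bounds.

For the lower bounds, Lemmas 9(ii) and 7 reduce the task to bounding $\mathfrak C_n(\kappa)$ from below for some $n\in[m/4,m]$. Let $p'$ be the dual exponent.

*Case $p\le2$.* Put $x=\min\{1,\kappa m^{-1/p'}\}$, and take

$$u=e_0,\qquad v_i=xm^{1/p'}e_i,\qquad\theta_\sigma=\tfrac12\Big(e_0+x^{p-1}m^{-1/p'}\sum_i\sigma_ie_i\Big).$$

Then $\theta_\sigma\in T_v$ and $\langle v_i,\theta_\sigma\rangle=\sigma_ix^p/2$. Also $\Omega(\theta_\sigma)=\frac12((1+x^p)^{1/p'}-1)\le x^p/4$. Hence $\mathfrak C_m(\kappa)\ge x^p/4$.

The other cases use an $N\times N$ Hadamard matrix $H$ with rows $H_i$. For $x\in[0,1]$, let $s=\operatorname{sign}(H^\top\sigma)\in\{\pm1\}^N$ and $t=xHs/\sqrt N$. Then $\frac1N\sum_it_i^2=x^2$. Khintchine's inequality and $(1+t_i)^-\le t_i^2/4$ give

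$$\frac1N\sum_i|t_i|\le1,\qquad\mathbb E\frac1N\sum_i\big[\sigma_it_i-(1+t_i)^-\big]\ge\frac x{\sqrt2}-\frac{x^2}4\ge0.4x. \tag{12}$$

In both cases put $y=\min\{1,\kappa/\sqrt N\}$.

*Case $2<p<\infty$.* Let $N$ be the largest power of two not exceeding $m/2$, and let $\delta=0.4y$. In $\mathbb R^{2N}$, take

$$u=(2N)^{-1/p}\mathbf 1,\quad v_i=y\sqrt N(2N)^{-1/p}(H_i,-H_i),\quad\theta_\sigma=\tfrac12(2N)^{-1/p'}(\mathbf 1+\delta s,\mathbf 1-\delta s).$$

Since $p'\le2$, we have $\|\theta_\sigma\|_{p'}\le\frac12\sqrt{1+\delta^2}$ and $D_u(\theta_\sigma)\le\delta^2/4$. Eq. (12) applies with $x=y\delta/2$, so $\mathfrak C_N(\kappa)\ge0.04y^2$.

*Case $p=\infty$.* Let $k=\min\{m,\lfloor\frac12\log_2d\rfloor\}$, and let $N$ be the largest power of two not exceeding $m/k$. Index $N2^k\le d$ coordinates by $(z,j)\in\{\pm1\}^k\times[N]$. For $(l,i)\in[k]\times[N]$, put $v_{l,i}(z,j)=y\sqrt Nz_lH_{ij}$. Form $s^l$ from the $l$-th block of signs. Let $\theta_\sigma$ put mass $1/N$ on $((s_j^1,\dots,s_j^k),j)$ for each $j$. With $u=\mathbf 1$ we have $D_u(\theta_\sigma)=0$, and Eq. (12) holds in each block with $x=y$. Hence $\mathfrak C_{kN}(\kappa)\ge0.4y\gtrsim\min\{1,\kappa\sqrt{\ln(2d)/m}\}$. □

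### A.6 A Single Estimator

*Proof of Proposition 5.* We use the variance bound established in the proof of Theorem 1.2 of Klochkov and Zhivotovskiy [2021]. Suppose a loss takes values in $[0,b]$, and replacing one training example changes the loss of an algorithm's output by at most $\gamma$ at every point. Then, for $x\ge1$, with probability at least $1-e^{-x}$ its risk $R$ and empirical risk $\hat R$ satisfy

$$R-\hat R\lesssim\gamma x\ln m+\sqrt{bRx/m}+bx/m.$$

Let $\hat f$ be the empirical mean of $f$. For $r\in\{1/m,2/m,\dots,1\}$, let $\theta_r$ minimize

$$Q_r(\theta):=\hat f(\theta)+\frac{\|\theta\|_2^2}{2r}+\frac r2$$

over the unit ball. By strong convexity, replacing one example moves $\theta_r$ by at most $4\kappa/m$. The cited bound thus applies to the loss $f$, with $\gamma=8\kappa^2/m$, $b=3\kappa$ and $\hat R\le\hat f(0)\le1$. Take $x=\ln(2m/\rho)$ and solve for $R$. With probability at least $1-\rho/2$, for all $r$ in the grid,

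$$\mathbb E_Zf(\theta_r,Z)-\hat f(\theta_r)\lesssim\frac{\kappa^2x\ln m}m+\sqrt{\frac{\kappa x}m}. \tag{13}$$

Given a DRO estimator $\hat\theta$, choose a grid point $r$ within $1/m$ of $\|\hat\theta\|_2$. Since $Q_r\ge\hat f+\|\cdot\|_2$, and $\hat\theta$ minimizes the latter,

$$\frac{\|\hat\theta-\theta_r\|_2^2}{2r}\le Q_r(\hat\theta)-Q_r(\theta_r)\le\frac{(r-\|\hat\theta\|_2)^2}{2r}.$$

Thus $\|\hat\theta-\theta_r\|_2\le1/m$, and Eq. (13) holds for $\hat\theta$ with an additional $4\kappa/m$. Finally, the empirical objective at $\hat\theta$ is at most that at $\theta^*$. By Bernstein's inequality, the latter is at most $F(\theta^*)+C(\sqrt{\kappa x/m}+\kappa x/m)$ with probability at least $1-\rho/2$. Apply Proposition 1. □

*Proof of Proposition 6.* Here we take $\varepsilon=1$ and $K=7/2$. Let $k=16(m+1)$. By Hoeffding's inequality and a union bound, there is a set $\mathcal Z\subseteq\{\pm1\}^k$ of size $2^{m+1}$ with $\langle z,z'\rangle\le k/2$ for distinct elements.

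For $a\in[-1,1]^k$, write $\tilde a=(a,-a)$ and $\theta_a=(\mathbf 1+\tilde a)/(2k)$. Then $\theta_a$ lies in the probability simplex, and $\langle\tilde a,\theta_{a'}\rangle=\langle a,a'\rangle/k$.

The input $x$ is a uniform subset of $\mathcal Z$. The observed output is always $\star$, which has zero feature and incurs zero loss. The other outputs are pairs $(a,b)$ with $a\in\mathcal Z\cup(-\mathcal Z)\cup\{0\}$ and $b\in x\cup\{0\}$. Set

$$\phi(x,(a,b))=\tilde b-\tilde a-\mathbf 1,\qquad\ell(\hat y,(a,b))=2+\frac{\langle a,\hat a\rangle}k+\frac12\mathbb 1(b=0),$$

where $\hat a$ is the first component of $\hat y$, or $0$ if $\hat y=\star$. The features have norm at most $3\le20$.

If a randomized prediction has mean first component $\bar a$, the maximum in Eq. (2) is the positive part of

$$2-\langle\mathbf 1,\theta\rangle+\max_a\langle\tilde a,\theta_{\bar a}-\theta\rangle+\max\Big\{\frac12,\ \max_{b\in x}\langle\tilde b,\theta\rangle\Big\}.$$

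Hence $L\ge5/2$ everywhere. Equality holds at $\theta_0$ for all inputs, so $\inf W=5/2$. Equality also holds at $\theta_z$ whenever $z\in\mathcal Z\setminus x$. With probability $1-(1-2^{-m})^{2^{m+1}}\ge1-e^{-2}$, some $z$ is absent from every training input. Then $\theta_z$ is a DRO estimator.

At every input, $h_{\theta_z}$ must make the maximum over $a$ vanish. Taking $a=-z$ shows that $\langle z,\bar a\rangle=k$. Let the adversary play $(z,z)$ when $z\in x$ and $(0,0)$ otherwise. The feature mean moves by $-\mathbf 1$, which is feasible, and the risk is $\frac12\cdot3+\frac12\cdot\frac52=\frac{11}4$. Therefore $\mathcal E(h_{\theta_z})\ge1/4=K/14$. □
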